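# A Short Proof of the Regret Bounds for Online Configuration of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the online configuration of episodic Markov decision processes, in which a *configurator* selects transition functions against an agent whose policy is fixed and unknown. Maran et al. (2024) bound the regret of their optimistic algorithms by $(H+1)|X|$ for deterministic losses and by $\widetilde{\mathcal O}(|X|\sqrt T+H|X|)$ for stochastic losses, where $X$ is the state space, $H$ the horizon and $T$ the number of episodes. We derive both results from one inequality, obtained by deleting from the optimistic objective every path through an unvisited state. The only outside result needed is Hoeffding's inequality. For the same algorithms and parameters, the argument gives the sharper bounds $H|X|$ and $\widetilde{\mathcal O}(\sqrt{H|X|T}+H|X|)$.

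## Introduction

Most of reinforcement learning asks how to act in a given Markov decision process (MDP). Online configuration reverses the roles. The agent's behavior is fixed, and the learner, called the *configurator*, controls the dynamics. Before each episode she selects a transition function from a possibly continuous set. She then sees the agent's trajectory and her own losses along it.

For example, a warehouse operator may set the gates and conveyors used by a third party's robot. She cannot inspect the robot's controller, so she learns what it does at a junction only when it gets there.

The difficulty is that a wrong guess about one action distorts the predicted visit probabilities of all later states. The existing analysis estimates this distortion. We show that the estimate can be skipped: paths made of visited states already have the right probabilities, and the other paths can be dropped because loss estimates are nonnegative.

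### Related Work

**Configurable MDPs.** Metelli, Mutti, and Restelli (2018) introduce configurable MDPs, and Ramponi et al. (2021) study regret over finitely many configurations. The model, the algorithms and the two theorems considered here are due to Maran et al. (2024), whose proofs are the only earlier ones we know of. Like them, we use optimism, Hoeffding's inequality and a sum of confidence radii over visits.

**Known and unknown states.** Splitting paths according to whether they stay among known states is a classical idea. It underlies the explore-or-exploit arguments of Kearns and Singh (2002) and Brafman and Tennenholtz (2002), and the induced inequalities of Kakade (2003) and Strehl, Li, and Littman (2009). Our lemma is a one-sided form of it. Paying one horizon per informative episode is also how Wen and Van Roy (2013) bound regret in deterministic systems.

**Optimism in bandits and MDPs.** Indexing estimates by sample count is standard (Lattimore and Szepesvári 2020), as is summing their radii with the Cauchy–Schwarz inequality (Jaksch, Ortner, and Auer 2010). Kveton et al. (2015) obtain the analogue of our stochastic rate for combinatorial semi-bandits, and Wang and Chen (2017) treat arms that are triggered at random.

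### Original Contribution

We give a single short proof of Theorems 4 and 7 of Maran et al. (2024). Its ingredients are classical, and the contribution is an arrangement that makes three parts of the original analysis unnecessary.

- **The perturbation bound.** Their Proposition 8 bounds, layer by layer, the total variation distance between the occupancy measures of two policies. We drop nonnegative terms from a sum instead.
- **The discovery argument.** Their deterministic proof converts regret into occupancy of unvisited states, then into a number of discoveries, summed up to a stopping time. We only count the episodes that meet a new state.
- **The good event.** Their stochastic proof repeats the decomposition on the event that all confidence intervals hold. Our inequality holds for arbitrary estimates in $[0,1]$, so it is proved once and needs no such conditioning.

The resulting stochastic bound also improves the leading term from $|X|\sqrt T$ to $\sqrt{H|X|T}$.

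## Problem Formulation

### Online MDPs

The finite state space $X$ is the disjoint union of layers $X_0=\{x_0\},X_1,\dots,X_H=\{x_H\}$, and $A$ is a finite action set. A transition function $P$ assigns to each pair in $X_h\times A$, $h<H$, a distribution on $X_{h+1}$. The terminal state carries no loss and is left out of all sums over states.

A *path* is a sequence $\tau=(x_0,\dots,x_{H-1})$ with $x_h\in X_h$. We identify it with the set of its $H$ distinct states. For a function $f$ on states, we write $f(\tau):=\sum_{x\in\tau}f(x)$.

### Continuous Configurable-MDPs

The agent follows an unknown deterministic policy $\pi^*:X\to A$. The configurator has a known set $\mathcal I$ of transition functions, which need not be finite or convex. Episode $t\in[T]$ runs as follows.

1. The configurator selects $P_t\in\mathcal I$.
2. The agent generates a path $\tau_t$ using $\pi^*$ and $P_t$.
3. For each $x\in\tau_t$, the configurator sees $x$, the action $\pi^*(x)$ and her loss $\ell_t(x,\pi^*(x))\in[0,1]$.

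In the *deterministic* setting, $\ell_t(x,a)$ is a fixed number. In the *stochastic* setting, it has a fixed distribution, and the losses of episode $t$ are drawn independently of the past and of $\tau_t$. Losses within an episode may be correlated. In both settings, $\ell(x)$ denotes the mean of $\ell_t(x,\pi^*(x))$.

### Occupancy Measures

Under $P$ and a deterministic policy $\pi$, the probability of a path and the occupancy of a state are
$$
p^{P,\pi}(\tau):=\prod_{h=0}^{H-2}P\big(x_{h+1}\mid x_h,\pi(x_h)\big),\qquad d^{P,\pi}(x):=\sum_{\tau\ni x}p^{P,\pi}(\tau).
$$
Exchanging the order of summation gives
$$
\sum_x d^{P,\pi}(x)f(x)=\sum_\tau p^{P,\pi}(\tau)f(\tau). \tag{1}
$$
In particular, $\sum_x d^{P,\pi}(x)=H$.

### Performance Metric

**Definition 1 (Expected Loss).** *The expected loss of a configuration is $J(P):=\sum_x d^{P,\pi^*}(x)\ell(x)$.*

**Definition 2 (Cumulative Regret).** *With $P^*$ a minimizer of $J$ over $\mathcal I$,*
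$$
R_T:=\mathbb E\sum_{t=1}^T\big(J(P_t)-J(P^*)\big).
$$

This expectation is the quantity bounded in the proofs of Maran et al. As they do, we take the minima defining $P^*$ and the algorithms to be attained. We abbreviate $d^*:=d^{P^*,\pi^*}$.

## Deterministic Settings

### Algorithm

Let $K_t$ be the set of states visited before episode $t$, and let $\Pi_t$ be the set of deterministic policies that agree with $\pi^*$ on $K_t$. Both algorithms of Maran et al. compute a table $\widehat\ell_t:X\times A\to[0,1]$ from past observations and choose, with arbitrary tie-breaking,
$$
(P_t,\pi_t)\in\operatorname*{arg\,min}_{P\in\mathcal I,\ \pi\in\Pi_t}\widehat J_t(P,\pi),\qquad
\widehat J_t(P,\pi):=\sum_x d^{P,\pi}(x)\,\widehat\ell_t(x,\pi(x)). \tag{2}
$$
In their algorithm O-DOSC, the table holds the observed loss for each state-action pair seen so far, and $0$ for every other pair.

### Upper and Lower Regret Bounds

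The following result implies Theorem 4 of Maran et al.

**Theorem 1.** *With deterministic losses, O-DOSC satisfies $R_T\le H|X|$.*

*Proof Sketch.* Paths inside $K_t$ enter the optimistic objective with their true probabilities and losses. Their contribution to $J(P_t)$ is therefore at most $\widehat J_t(P_t,\pi_t)\le J(P^*)$. Any other path costs at most $H$, and such a path occurs in at most $|X|$ episodes. The complete proof is in Omitted Proofs. □

The order of this bound is optimal by the $\Omega(H|X|)$ lower bound of Maran et al. (Theorem 5). That is a separate result, which we neither use nor reprove.

## Stochastic Settings

### Algorithm

Let $N_t(x)$ be the number of visits to $x$ before episode $t$, and let $m_n(x)$ be the average of the first $n$ losses observed at $x$. For $\delta\in(0,1]$, put
$$
b_n:=\sqrt{\frac{\log\big(n(n+1)/\delta\big)}{2n}}.
$$
The algorithm O-SOSC applies rule (2) with
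$$
\widehat\ell_t(x,\pi^*(x))=\max\{0,\ m_n(x)-b_n\}\qquad\text{when } n=N_t(x)\ge1, \tag{3}
$$
and with all other entries equal to $0$.

### Theoretical Guarantees

We first recall what is achievable. Kveton et al. (2015, Proposition 2) consider choosing among $m\ge2$ disjoint chains of $k$ items, where the items of a chain share one Bernoulli outcome per round. They show that, for $T\ge m$, every algorithm has worst-case regret at least $k\sqrt{mT}/20$. This is a configuration problem with one action, $H=k+1$ and $|X|=mk+2$. Hence regret $\Omega(\sqrt{H|X|T})$ is unavoidable in the model above.

O-SOSC attains this leading term up to a logarithmic factor.

**Theorem 2.** *With stochastic losses and $\delta=T^{-1/2}$, O-SOSC satisfies*
$$
R_T\le H|X|+\sqrt{20\,H|X|\,T\log T}+2H\sqrt T+\frac{2|X|}{\sqrt T}.
$$

Since $H\le|X|$, this implies the bound $\widetilde{\mathcal O}(|X|\sqrt T+H|X|)$ in Theorem 7 of Maran et al.

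*Proof Sketch.* The argument for Theorem 1 now leaves two error terms: underestimation along the paths played, and overestimation under $P^*$. The visit to a state that follows its $n$-th sample adds at most $2b_n$ to the first term, unless that confidence interval fails. Only failed intervals add to the second term. Each state has at most $2\delta$ failed intervals in expectation. The complete proof is in Omitted Proofs. □

**Remark 1.** Part 6 of the original proof bounds the regret by $T$ on a failure event of probability at most $2|X|\delta$. Since an episode can cost $H$, the immediate bound is $HT$, which would contribute $2H|X|\sqrt T$. Charging each failure to its own state avoids this step.

## Conclusions

Both regret guarantees for online configuration follow from keeping only those paths on which the agent's actions have been observed. The argument leaves the algorithms unchanged and sharpens their bounds.

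**Future Works.** The proof relies on one visit revealing the agent's action at a state for good. It would be interesting to find an equally short analysis for agents that randomize or learn.

## Omitted Proofs

### Deterministic setting

We begin with the inequality that serves both settings. Define
$$
e_t(x):=\ell(x)-\widehat\ell_t(x,\pi^*(x)),\qquad \chi_t:=\mathbf 1\{\tau_t\subseteq K_t\}.
$$

**Lemma 3.** *In either setting, for any tables $\widehat\ell_t$ with values in $[0,1]$ computed from the past, rule (2) satisfies*
$$
R_T\le H|X|+\mathbb E\left[\sum_{t=1}^T\chi_t\,e_t(\tau_t)-\sum_{t=1}^T\sum_x d^*(x)\,e_t(x)\right].
$$

*Proof.* Let $\mathbb E_t$ denote expectation given the past and the choice $(P_t,\pi_t)$. Use (1) to write $\widehat J_t(P_t,\pi_t)$ as a sum of nonnegative terms over paths, and delete the paths not contained in $K_t$. The remaining terms involve $\pi_t$ only on $K_t$, where it equals $\pi^*$. This gives the first inequality in
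$$
\mathbb E_t\big[\chi_t\big(\ell(\tau_t)-e_t(\tau_t)\big)\big]\ \le\ \widehat J_t(P_t,\pi_t)\ \le\ \widehat J_t(P^*,\pi^*)\ =\ J(P^*)-\sum_x d^*(x)e_t(x).
$$
The second follows from (2), because $\pi^*\in\Pi_t$. Moreover, $J(P_t)=\mathbb E_t[\ell(\tau_t)]\le\mathbb E_t[\chi_t\,\ell(\tau_t)+H(1-\chi_t)]$. Therefore
$$
J(P_t)-J(P^*)\le\mathbb E_t\big[H(1-\chi_t)+\chi_t\,e_t(\tau_t)\big]-\sum_x d^*(x)e_t(x).
$$
Every episode with $\chi_t=0$ visits a new state, so $\sum_t(1-\chi_t)\le|X|$. Summing over $t$ and taking expectations proves the claim. □

**Theorem 1.** *With deterministic losses, O-DOSC satisfies $R_T\le H|X|$.*

*Proof.* Here $e_t=0$ on $K_t$ and $e_t=\ell\ge0$ elsewhere, so the bracket in Lemma 3 is at most $0$. □

### Stochastic setting

We use Hoeffding's (1963) inequality: the average of $n$ i.i.d. variables in $[0,1]$ differs from their mean by more than $b$ with probability at most $2\exp(-2nb^2)$.

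**Theorem 2.** *With stochastic losses and $\delta=T^{-1/2}$, O-SOSC satisfies*
$$
R_T\le H|X|+\sqrt{20\,H|X|\,T\log T}+2H\sqrt T+\frac{2|X|}{\sqrt T}.
$$

*Proof.* The losses of an episode are independent of its path and of the past. Hence the losses seen at successive visits to $x$, continued by fresh draws after the last visit, are i.i.d. with mean $\ell(x)$. This defines $m_n(x)$ for all $n\ge1$. Put
$$
F_n(x):=\mathbf 1\{|m_n(x)-\ell(x)|>b_n\},\qquad F(x):=\sum_{n=1}^TF_n(x).
$$
Hoeffding's inequality gives $\mathbb E F(x)\le\sum_{n\ge1}\frac{2\delta}{n(n+1)}=2\delta$.

Whenever $n=N_t(x)\ge1$, we have
$$
-F_n(x)\le e_t(x)\le 2b_n+F_n(x). \tag{4}
$$
Indeed, if $F_n(x)=0$, the estimate (3) lies in $[\ell(x)-2b_n,\ \ell(x)]$, and in any case $|e_t(x)|\le1$. We now bound the two sums in Lemma 3 for every outcome.

*The optimal configuration.* By (4), and because $e_t(x)=\ell(x)\ge0$ at unvisited states, we always have $-e_t(x)\le F(x)$. Thus
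$$
-\sum_t\sum_x d^*(x)e_t(x)\le T\sum_x d^*(x)F(x). \tag{5}
$$

*The paths played.* Let $M(x)$ be the total number of visits to $x$, so that $M(x)\le T$ and $\sum_xM(x)=HT$. Over the visits to $x$ in episodes with $\chi_t=1$, the counter $N_t(x)$ takes distinct values $n$ with $1\le n<M(x)$. For these values, $n(n+1)/\delta\le T^{5/2}$, so $2b_n\le\sqrt{5\log T/n}$. By (4), the bound $\sum_{n\le M}n^{-1/2}\le2\sqrt M$ and the Cauchy–Schwarz inequality,
$$
\sum_t\chi_t\,e_t(\tau_t)\le\sum_x\Big(2\sqrt{5M(x)\log T}+F(x)\Big)\le\sqrt{20\,H|X|\,T\log T}+\sum_xF(x). \tag{6}
$$

Insert (5) and (6) into Lemma 3. The weights $d^*(x)$ are nonrandom and sum to $H$, and $\mathbb EF(x)\le2\delta$. Hence
$$
R_T\le H|X|+\sqrt{20\,H|X|\,T\log T}+2\delta HT+2\delta|X|,
$$
which is the claim for $\delta=T^{-1/2}$. □
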